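# An Optimal Estimator for Shapley Values of Compressible Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate estimators of the Shapley value fit the largest interactions of a game and pay a sampling error on the rest. With $m$ evaluations they can fit at most $m$ interactions. We show that the true limit for $d$ players is $m^2/d$ interactions. Our estimator, MergeSHAP, is unbiased on every game and runs in polynomial time. On games whose odd component has bounded order, it matches, up to logarithmic factors, the sampling bound of an estimator that is *given* the best surrogate with $m^2/d$ Fourier terms. With a matching lower bound, this determines the minimax error for such games when their odd Fourier coefficients lie in an $\ell_q$ ball, $0<q\le1$. For black-box tree ensembles of bounded depth, the optimal squared error is $\tilde\Theta(d^2/m^3)$, against bounds of $d/m$ for Monte Carlo and $d/m^2$ for ideally screened sparse regression. The guarantee extends to arbitrary games, with an amplification of the high-order residual. We prove that some amplification is unavoidable.

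## 1 Introduction

Shapley values divide a model's output among its inputs. When the model is a black box, their cost is the number of times it must be evaluated. Given a value function $f:2^{[d]}\to\mathbb R$, the Shapley value of player $i$ is

$$\phi_i(f)=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(f(S\cup\{i\})-f(S)\big).$$

Value functions of learned models are often *compressible*: their Fourier coefficients decay quickly when sorted by size (Butler et al., 2025). We ask how much accuracy this decay can buy when the locations of the large coefficients are unknown.

### 1.1 Surrogates and Designs

Suppose a surrogate $g$ is known. We can compute $\phi(g)$ exactly and estimate $\phi(f-g)$ from $m$ random coalitions. The squared error is then of order at most

$$\frac dm\,\|f-g\|^2, \tag{1}$$

where the norm is the Shapley regression objective. This principle underlies LeverageSHAP (Musco & Witter, 2025), RegressionMSR (Witter et al., 2025) and PolySHAP (Fumagalli et al., 2026b). OddSHAP (Fumagalli et al., 2026a) restricts the surrogate to the odd component of $f$, screens for large Fourier terms, and fits about $m/10$ of them. No screening rule can do much better, since $s$ coefficients cannot be determined from fewer than $s$ evaluations. Sparse recovery algorithms nearly attain that count (Amrollahi et al., 2019; Erginbas et al., 2026).

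Designs take another route. If all interactions have order at most $k+1$, with $k$ odd, then $O(d^{(k+1)/2})$ evaluations give exact Shapley values (Hu & Wang, 2023; see Zhou et al., 2025, for $k=3$). Uribarri and Matakos (2026) prove that this many are necessary. These designs cancel far more interactions than they make evaluations, but they need their full budget and do not exploit decay.

### 1.2 Our Work

We show that at every budget $m\ge d$ one can have the benefit of the best $m^2/d$ low-order interactions, without learning most of them. The idea is to merge players into random teams. Merging changes the contribution of an interaction only if two of its players collide in one team. Collisions are rare, and we fit only the interactions that collide.

We make three contributions.

1. **An Oracle Inequality Beyond the Fitting Limit.** For games of bounded order, MergeSHAP attains (1), up to logarithmic factors, for the best odd surrogate with $m^2/d$ terms. Theorem 4.1 gives a bound for every game.
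2. **Minimax Rates for Compressible Games.** We determine the optimal error on $\ell_q$ balls, among all adaptive and randomized estimators (Theorem 5.1 and Table 1).
3. **The Cost of High-Order Residuals.** A residual of unbounded order must be amplified once the number of surrogate terms far exceeds the budget (Theorem 5.3).

*Table 1: Squared error, up to logarithmic factors, for games of order $k$ whose Fourier coefficients have $\ell_1$ norm at most one, with $d\le m\le c\,d^{(k+1)/2}$.*

| | Interactions removed | Error bound |
|---|---|---|
| Monte Carlo | $0$ | $d/m$ |
| Bound (1) with ideal screening | $m$ | $d/m^2$ |
| **MergeSHAP** | $m^2/d$ | $d^2/m^3$ |
| **Lower bound for every estimator** | | $d^2/m^3$ |

## 2 Prior Work on Odd and Integral Formulations

Throughout, $k\ge3$ is a fixed odd integer and $m\ge d\ge3$. Constants $c,C>0$ depend only on $k$, and on $q$ where it appears. Both $\lesssim$ and $\tilde O$ hide a factor $C(\log m)^C$. We assume exact arithmetic. We write $\mathbb E_p$ for expectation over a *$p$-biased* set $S$, which contains each player independently with probability $p$.

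Every game has a Fourier expansion $f=\sum_T\beta_T\chi_T$ with $\chi_T(S)=(-1)^{|S\cap T|}$. Its *order* is the largest $|T|$ with $\beta_T\ne0$. The odd component $f_{\rm odd}(S)=\frac12(f(S)-f(S^c))$ keeps the terms with $|T|$ odd, and each of its values costs one pair of evaluations.

**Theorem 2.1** (Odd Component; see Fumagalli et al., 2026a). *We have $\phi(f)=\phi(f_{\rm odd})$. Moreover, $\phi_i(\chi_T)=-2/|T|$ if $i\in T$ and $|T|$ is odd, and $\phi_i(\chi_T)=0$ otherwise.*

**Theorem 2.2** (Integral Formula; Owen, 1972). $\phi_i(f)=\int_0^1\mathbb E_p[f(S\cup\{i\})-f(S\setminus\{i\})]\,dp$.

Call $h$ *pinned* if $h(\emptyset)=h([d])=0$. The residuals of constrained Shapley regression are pinned. For such $h$, define

$$\|h\|^2=\sum_{j=1}^{d-1}\Big(\frac1j+\frac1{d-j}\Big)\operatorname*{avg}_{|S|=j}h(S)^2=\int_0^1\frac{\mathbb E_p\,h^2}{p(1-p)}\,dp. \tag{2}$$

The second equality is the Beta integral. This is $d$ times the objective of KernelSHAP and OddSHAP.

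## 3 Our Merging Insights

We will write $\phi(f)$ as a sum of about $K$ expectations, each of which sees roughly a $1/K^2$ fraction of the low-order interactions. All proofs are in Appendix A.

### 3.1 Cells

Let $K=2^H$ with $H\ge1$, and take the complete binary tree of depth $H$. The children of a node $v$ are $v0$ and $v1$. Give each non-root node an independent number $\xi_v$, uniform on $[0,1/H]$. Send each player independently to a leaf, with probability proportional to $\exp(\sum_v\xi_v)$, where the sum runs along the path to that leaf.

We identify a node with the set of players below it. Given $\xi$, a player lies in $v$ with a probability $\mu_v$ that is within a factor $e$ of $2^{-\operatorname{depth}(v)}$. The numbers $\xi_v$ serve only to spread out the sizes of the queried coalitions.

For $p\in[0,1]$, define the following signed measures on subsets of $v$, where products are product measures.

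- $P_v$ is the $p$-biased measure.
- $M_v=p\,\delta_v+(1-p)\,\delta_\emptyset$ treats $v$ as one merged player.
- $N_v=P_v-M_v$ is the error made by merging.
- $D_v=M_{v0}M_{v1}-M_v=p(1-p)(\delta_{v0}+\delta_{v1}-\delta_v-\delta_\emptyset)$.
- $G_v$ is $\mathbb R^d$-valued. Its $i$th coordinate is $(\delta_{\{i\}}-\delta_\emptyset)P_{v\setminus\{i\}}$ for $i\in v$, and zero otherwise.

Theorems 2.1 and 2.2 say that $\phi(f)=\int_0^1G_{\rm root}[f_{\rm odd}]\,dp$. Since $P_v=P_{v0}P_{v1}$,

$$\begin{aligned}N_v&=N_{v0}N_{v1}+N_{v0}M_{v1}+M_{v0}N_{v1}+D_v,\\ G_v&=G_{v0}M_{v1}+G_{v0}N_{v1}+M_{v0}G_{v1}+N_{v0}G_{v1}.\end{aligned} \tag{3}$$

Applying these rules to $G_{\rm root}$ produces products that we call *cells*. A cell partitions the players into nodes, its *blocks*. Exactly one block, always denoted $u$, has type $G$.

Blocks of type $N$ or $D$ are *marked*. The *critical* blocks are the marked blocks, together with $u$ if there is no $N$-block. A cell is *final* if the depths of its critical blocks sum to at least $H$, or if it has more than $k/2$ marked blocks.

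We expand each non-final cell at its leftmost $N$-block, or at $u$ if it has none, until only final cells remain. The expanded block is critical, so its depth is below $H$ and its children exist. The list of final cells does not depend on where the players land.

**Lemma 3.1** (Few Cells). *There are $n\lesssim K$ final cells. Each has $O(H)$ blocks, of which at most $k$ are marked.*

Relating interactions to games with merged players is classical (Grabisch & Roubens, 1999). Stopping at a fixed sum of depths follows Smolyak (1963).

### 3.2 Sampling a Cell

Fix a final cell $\tau$. Draw $p$ uniformly from $[0,1]$, and an independent uniform $V_v$ for each $N$-block. Put $\tilde p=p+(1-2p)/d$. Given these parameters, make the following independent draws.

- In $u$, draw a $\tilde p$-biased set $X$ and use the measure $\delta_X$.
- In an $M$-block, draw $z_v\sim\mathrm{Bernoulli}(p)$. Use $\delta_v$ if $z_v=1$ and $\delta_\emptyset$ otherwise.
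- In a $D$-block, set $A=v0$ and $B=v1$.
- In an $N$-block, draw a $p$-biased set $A$, a $V_v$-biased set $A'$, and $z_v\sim\mathrm{Bernoulli}(p)$. Set $B=A'\setminus A$ if $z_v=0$, and $B=A'\cup(v\setminus A)$ if $z_v=1$.

In every marked block, use the measure

$$\delta_A+\delta_B-\delta_{A\cup B}-\delta_{A\cap B}. \tag{4}$$

For $N$-blocks this adapts the self-correction identity of Blum et al. (1993).

Let $L_\tau F$ be the integral of a game $F$ against the product of these measures. It is a signed sum of at most $4^k$ values of $F$. Let $\tilde P_u$ be the law of $X$ given $p$, and put

$$Y_\tau=L_\tau f_{\rm odd},\qquad \Psi_\tau=\big(p(1-p)\big)^{\#\{D\text{-blocks}\}}\,\frac{G_u(X)}{\tilde P_u(X)}\in\mathbb R^d.$$

We write $\mathbb E_\tau$ for expectation over one sample, given the tree and the players' positions. Plain $\mathbb E$ averages over these as well.

**Lemma 3.2** (Cell Identity). *For every game and every placement of the players, $\phi(f)=\sum_\tau\mathbb E_\tau[Y_\tau\Psi_\tau]$.*

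### 3.3 Collisions

The *bits* of a sample are the $z_v$ and the membership indicators of $X$ and of the sets $A,A'$ in $N$-blocks. Each $L_\tau F$ is a function of these bits. For such a function $y$, let $\beta(y)$ be its vector of Fourier coefficients in the bits.

Fix an *admissible decomposition*

$$f_{\rm odd}=g+r+h.$$

This means that $g$ has at most $s$ Fourier terms, $g$ and $r$ have order at most $k$, and $r$ and $h$ are pinned. The decomposition is used only in the analysis.

Say that $\tau$ *catches* $T$ if every critical block contains at least two players of $T$. Let $r_\tau$ be the sum of the Fourier terms of $r$ that $\tau$ catches. Split $Y_\tau=y_\tau+\varepsilon_\tau$, where

$$y_\tau=L_\tau(g+r-r_\tau),\qquad \varepsilon_\tau=L_\tau(r_\tau+h).$$

**Lemma 3.3** (Sparse Cells). *Each $y_\tau$ has degree at most $3k$ in the bits. Its number $s_\tau$ of Fourier terms satisfies $\mathbb E\,s_\tau\lesssim d+s/K^2$.*

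**Lemma 3.4** (Small Residuals). *With $\Delta=\|r\|^2/K^2+\|h\|^2$,*

$$\mathbb E\,\varepsilon_\tau^2\lesssim\Delta,\qquad \mathbb E\big[\varepsilon_\tau^2\|\Psi_\tau\|_2^2\big]\lesssim d\,\Delta.$$

The cells therefore contain about $dK+s/K$ unknown coefficients in total. Dividing the budget among $K$ cells multiplies the variance by $K^2$. For the low-order residual, Lemma 3.4 returns exactly this factor.

## 4 MergeSHAP

Given $1\le s\le m^2/d$, let $K$ be the least power of two with $K\ge1+s/m$. Then $dK\le4m$ and $s/K\le m$. By Lemmas 3.1 and 3.3, we can fix a number $\Sigma=Cm(\log m)^C$ that is at least $n$ and at least $100\,\mathbb E\sum_\tau s_\tau$. Below, $c_1$ is a small constant and $C_1$ a large one.

> **Algorithm 1: MergeSHAP**
>
> **Require:** game $f$, budget $m$, sparsity $s$, order $k$.
>
> 1. **Merge.** Draw the tree and place the players. Let $\mathcal A$ be the set of final cells.
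> 2. **Fit the collisions.** While $\mathcal A\ne\emptyset$, put $t=4\Sigma/|\mathcal A|$ and do the following.
>    - For each $\tau\in\mathcal A$, draw two fresh samples of size $\lceil C_1t\log m\rceil$, with empirical means $\bar{\mathbb E}$ and $\bar{\mathbb E}'$.
>    - Let $\tilde y_\tau$ minimize $\bar{\mathbb E}|Y_\tau-y|+2c_1t^{-1/2}\|\beta(y)\|_1$ over polynomials $y$ of degree at most $3k$ in the bits.
>    - Compute the scores $\sigma_\tau=\bar{\mathbb E}'|Y_\tau-\tilde y_\tau|$. Remove from $\mathcal A$ the $\lceil|\mathcal A|/2\rceil$ cells with the lowest scores, and keep their fits.
> 3. **Adjust.** Draw $\lceil m/K\rceil$ fresh samples per cell, with empirical mean $\bar{\mathbb E}''$. Return
> $$\hat\phi=\sum_\tau\Big(\mathbb E_\tau[\tilde y_\tau\Psi_\tau]+\bar{\mathbb E}''[(Y_\tau-\tilde y_\tau)\Psi_\tau]\Big).$$

**Theorem 4.1** (Oracle Inequality). *Let $m\ge d$ and $1\le s\le m^2/d$. MergeSHAP makes $\tilde O(m)$ evaluations, runs in time polynomial in $m$, and is unbiased for every game. For every admissible decomposition $f_{\rm odd}=g+r+h$, with probability at least $0.9$,*

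$$\|\hat\phi-\phi(f)\|_2^2\ \lesssim\ \frac dm\left(\|r\|^2+\Big(1+\frac sm\Big)^2\|h\|^2\right).$$

If $f_{\rm odd}$ has order at most $k$, take $h=0$ and $s=\lfloor m^2/d\rfloor$. The theorem then gives (1) for the best surrogate with that many terms, although neither its support nor its coefficients are known. In particular, the output is exact when that surrogate is exact. The even component of $f$ is unrestricted.

**Controlling Crowded Cells.** Lemma 3.3 bounds the sparsity only on average. A player who takes part in many interactions can crowd a few cells. Step 2 handles this by successive halving (Karnin et al., 2013): poorly fitted cells are refitted with at least twice the sparsity parameter. The fit is $\ell_1$-penalized median regression (Belloni & Chernozhukov, 2011). Step 3 is the adjustment of RegressionMSR, applied cell by cell.

**Computational Complexity.** Each of the $O(\log m)$ rounds uses $\tilde O(m)$ evaluations, as does Step 3. Each fit is a linear program of size $m^{O(k)}$. The expectation of a Fourier character times $\Psi_\tau$ is the integral of an explicit polynomial in $p$ and the $V_v$, so $\mathbb E_\tau[\tilde y_\tau\Psi_\tau]$ needs no evaluations.

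## 5 Optimality

For $0<q\le1$, let $\mathcal B_q$ be the set of games whose odd component has order at most $k$ and satisfies $\sum_{|T|\text{ odd}}|\beta_T|^q\le1$. Smaller $q$ means faster decay. Since designs are exact with $O(d^{(k+1)/2})$ evaluations, we consider budgets below that scale.

**Theorem 5.1** (Minimax Rate). *Let $d\le m\le c\,d^{(k+1)/2}$, and put*

$$\mathcal R=\frac dm\Big(\frac d{m^2}\Big)^{2/q-1}.$$

*(a) For every $f\in\mathcal B_q$, MergeSHAP with $s=\lfloor m^2/d\rfloor$ has squared error $\tilde O(\mathcal R)$ with probability at least $0.9$.*

*(b) Every estimator that makes $m$ evaluations, even an adaptive and randomized one, has squared error at least $c\,\mathcal R$ with probability at least $0.8$ on some odd $f\in\mathcal B_q$ with $O(m^2/d)$ Fourier terms.*

Part (b) also shows that the range $s\le m^2/d$ in Theorem 4.1 is maximal up to logarithmic factors.

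**Corollary 5.2** (Tree Ensembles). *Consider the interventional games of tree ensembles of depth at most $k+1$ whose leaf values have absolute sum at most $L$. In the same range of $m$, and up to logarithmic factors in budget and error, their minimax squared error under black-box access is $L^2d^2/m^3$.*

Our last result concerns the factor in front of $\|h\|^2$.

**Theorem 5.3** (Amplification Is Necessary). *Let $d\le m\le c\,d^{(k+1)/2}$ and $2\le s\le m^2/d$. There is a random odd game with an admissible decomposition satisfying $r=0$ and $\mathbb E\|h\|^2=O(\log d)$, on which every estimator that makes $m$ evaluations has*

$$\mathbb E\|\hat\phi-\phi(f)\|_2^2\ \ge\ \frac c{\log m}\cdot\frac dm\cdot\frac sm.$$

## 6 Discussion

The accuracy of Shapley estimation is not limited by how well the game can be learned. For bounded order, $m$ evaluations remove the effect of the best $m^2/d$ interactions, and this gives the optimal rate on every $\mathcal B_q$. The count runs from the $d$ linear terms at $m=d$ to all interactions of order at most $k$ at the budget of exact designs. The sparse regression and factorial designs compared by Fumagalli et al. (2026a) thus each attain it at one end of this range.

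**Limitations and Future Directions.** The results are asymptotic, and we report no experiments. The powers of $\log m$ and the degree of the running time grow with $k$, so we do not claim that Algorithm 1 is competitive at current benchmark sizes. For residuals of unbounded order, we prove an amplification of at most $(1+s/m)^2$ and a lower bound of $s/m$, up to logarithms. We have not closed that gap.

## A Delayed Proofs

### A.1 Cells

**Proof of Lemma 3.1.** A step adds at most one marked block, so no cell has more than $k/2+1\le k$ of them. Every $M$-block is created next to a sibling that contains a non-$M$ block from then on. Hence the $M$-blocks are the maximal subtrees disjoint from the other blocks. A cell therefore has $O(H)$ blocks and is determined by its non-$M$ blocks and their types.

The four terms of either rule in (3) differ in whether $v$ becomes a $D$-block, which children become $M$-blocks, or which child contains $u$. Later steps preserve these differences, so no cell is produced twice.

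A non-final cell has at most $k$ critical blocks, whose depths sum to less than $H$. There are $O(H^k)$ lists of such depths, and at most $2^H$ choices of nodes for each list.

If $u$ is not critical, then the cell has an $N$-block. All $N$-blocks lie inside the sibling of $u$, because $u$ is expanded only when none is present. This leaves at most $H$ choices for $u$. There are thus $O(KH^{k+1})$ non-final cells, and at most four times as many final ones. ∎

**Proof of Lemma 3.2.** Fix $p$ and an $N$-block $v$. Given $V_v$ and $z_v$, the set $B$ is $U_v$-biased, where $U_v=(1-p)V_v$ if $z_v=0$ and $U_v=1-p+pV_v$ if $z_v=1$. So $U_v$ is uniform on $[0,1]$ and independent of $p$. The sets $A$, $B$, $A\cup B$ and $A\cap B$ have biases

$$p,\qquad U_v,\qquad \min(1,p+U_v),\qquad \max(0,p+U_v-1). \tag{5}$$

Write $P^t$ for the $t$-biased measure on $v$. The mean of (4) is

$$P^p+\int_0^1P^t\,dt-\Big(\int_p^1P^t\,dt+p\,\delta_v\Big)-\Big(\int_0^pP^t\,dt+(1-p)\,\delta_\emptyset\Big)=N_v.$$

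An $M$-block has mean $M_v$. The weight $\Psi_\tau$ supplies the factor $p(1-p)$ of each $D$-block and changes $\tilde P_u$ into $G_u$.

The blocks are independent given $p$, so $\mathbb E_\tau[Y_\tau\Psi_\tau\mid p]$ is the integral of $f_{\rm odd}$ against the cell. The final cells sum to $G_{\rm root}$, and integrating over $p$ proves the claim. ∎

**Proof of Lemma 3.3.** Let $|T|\le k$. The function $L_\tau\chi_T$ factors over the blocks and depends on at most three bits per player of $T$. It therefore has degree at most $3k$ and at most $8^k$ Fourier terms.

If $\tau$ has more than $k/2$ marked blocks, it cannot catch $T$. Otherwise its critical depths sum to at least $H$. A union bound over the choice of two players for each critical block then bounds the probability by $\prod_{v\text{ critical}}(k\mu_v)^2$. In both cases,

$$\Pr(\tau\text{ catches }T\mid\xi)\le C/K^2. \tag{6}$$

The caught terms of $g$ thus contribute $O(s/K^2)$ Fourier terms in expectation.

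Now suppose $T$ is not caught. The measure (4) annihilates every function of at most one player. So $L_\tau\chi_T=0$ unless $\tau$ has no $N$-block and $|T\cap u|\le1$. In that case $L_\tau\chi_T$ depends on at most one bit of $X$ and at most $k$ bits $z_v$. All such functions lie in the span of $O(dH^k)$ characters. This covers the uncaught terms of both $g$ and $r$. ∎

### A.2 Residuals

Put $\kappa=1/(\tilde p(1-\tilde p))$, so that $\kappa\ge1$ and $\mathbb E\kappa=O(\log d)$. We have $\tilde p\ge(1-1/d)p$ and $1-\tilde p\ge(1-1/d)(1-p)$. Since $(1-1/d)^{-(d-1)}\le e$, it follows that $|\Psi_{\tau,i}|\le e/\tilde p$ when $i\in X$, and $|\Psi_{\tau,i}|\le e/(1-\tilde p)$ when $i\in u\setminus X$. Also $\Psi_{\tau,i}=0$ for $i\notin u$.

For $i\in u$ and a function $F$ of the bits, let $F_{i,0}$ and $F_{i,1}$ be $F$ with the bit of $i$ set to $0$ and to $1$. Averaging over that bit gives

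$$\mathbb E_\tau[F^2\Psi_{\tau,i}^2]\le e^2\,\mathbb E_\tau\big[\kappa\,(F_{i,0}^2+F_{i,1}^2)\big]. \tag{7}$$

**Lemma A.1** (Norm Comparison). *Every polynomial $y$ of degree at most $3k$ in the bits satisfies*

$$\|\beta(y)\|_2^2+\mathbb E_\tau y^2\le C(\mathbb E_\tau|y|)^2,\qquad \mathbb E_\tau\big[y^2\|\Psi_\tau\|_2^2\big]\lesssim d\,(\mathbb E_\tau|y|)^2.$$

*Proof.* The parameter $\vartheta=(p,(V_v))$ is uniform on a unit cube of dimension at most $k+1$. Let $\Omega$ be the box where all its coordinates lie in $[1/4,3/4]$. Every polynomial $\Phi$ of degree at most $6k$ in $\vartheta$ satisfies

$$\max|\Phi|^{1/2}\le C\int_\Omega|\Phi|^{1/2}, \tag{8}$$

where the maximum is over the cube. Indeed, the integral is continuous and positive on the compact set of such polynomials with $\max|\Phi|=1$.

Given $\vartheta$, the bits are independent, with biases affine in $\vartheta$. So (8) applies to $\Phi=\mathbb E_\tau[y^2\mid\vartheta]$. On $\Omega$ all biases lie in $[1/4,3/4]$. For such bits, hypercontractivity bounds the $L_2$ norm of a polynomial by its $L_1$ norm times a constant that depends only on the degree (O'Donnell, 2014, Chapter 10). Hence $\max\Phi\le C(\mathbb E_\tau|y|)^2$.

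The first claim follows, since $\|\beta(y)\|_2^2=\Phi(\frac12,\dots,\frac12)$ and $\mathbb E_\tau y^2$ is the mean of $\Phi$.

For the second, apply (8) to $\mathbb E_\tau[y_{i,0}^2+y_{i,1}^2\mid\vartheta]$, which is at most $4\Phi$ on $\Omega$. Then use (7) and sum over $i\in u$. ∎

**Proof of Lemma 3.4.** We bound the two parts of $\varepsilon_\tau$ separately. Call $\xi$, $p$, $(V_v)$ and $(z_v)$ the *shared variables*. Let $\zeta_i$ record the leaf of player $i$ and that player's own bits. Given the shared variables, the $\zeta_i$ are independent and identically distributed.

*Step 1: the low-order part.* Write $r=\sum_T\beta_T\chi_T$ and $b_{J,a}=\sum_{T\supseteq J,\,|T|=a}\beta_T$. Condition on the shared variables. Then

$$L_\tau r_\tau=\sum_T\beta_T\,\psi_{|T|}(\zeta_T),$$

where each $\psi_a$ is a symmetric function bounded by $4^k$ that vanishes unless $T$ is caught. By (6), its second moment is at most $C/K^2$.

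Use the decomposition $\psi_a(\zeta_T)=\sum_{J\subseteq T}\psi_{a,|J|}(\zeta_J)$ of Hoeffding (1948). Components with different $J$ are orthogonal, and each has second moment at most that of $\psi_a$. Hence

$$\mathbb E(L_\tau r_\tau)^2=\sum_J\mathbb E\Big(\sum_ab_{J,a}\,\psi_{a,|J|}(\zeta_J)\Big)^2\le\frac C{K^2}\sum_{J,a}b_{J,a}^2.$$

Under $\mathbb E_p$, each $\chi_{\{i\}}$ has mean $1-2p$ and variance $4p(1-p)$. Expanding around these means gives

$$\mathbb E_p\,r^2=\sum_J\big(4p(1-p)\big)^{|J|}\Big(\sum_{a\ge|J|}b_{J,a}(1-2p)^{a-|J|}\Big)^2. \tag{9}$$

Integrate over $p$. All norms on univariate polynomials of degree at most $k$ are equivalent, so

$$\sum_{J,a}b_{J,a}^2\le C\int_0^1\mathbb E_p\,r^2\,dp\le C\|r\|^2.$$

Thus $\mathbb E(L_\tau r_\tau)^2\le C\|r\|^2/K^2$. Since $L_\tau r_\tau$ has degree at most $3k$ in the bits, Lemma A.1 gives the weighted bound as well.

*Step 2: the bias of a query.* Choose one of the four terms of (4) in each marked block, and let $Q$ be the resulting coalition. Regard each $D$-block as two blocks, its children. Given the shared variables, $Q$ is $p'$-biased with

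$$p'=\sum_v\mu_v\pi_v,$$

where $\pi_v$ is the bias inside block $v$. Here $\pi_u=\tilde p$. In an $N$-block, $\pi_v$ is one of the entries of (5). In a child of a $D$-block it is the constant $0$ or $1$. In an $M$-block we may write $\pi_v=\mathbf 1[U_v<p]$ with $U_v$ uniform.

The variables $p$, $(U_v)$ and $(\xi_v)$ are independent. For fixed $(U_v)$, every $\pi_v$ is nondecreasing in $p$.

We claim that for every measurable $F\ge0$ on $[0,1]$ with $F(0)=F(1)=0$,

$$\mathbb E[\kappa F(p')]\lesssim\int_0^1\frac{F(t)}{t(1-t)}\,dt. \tag{10}$$

Let $v$ be a block of least depth. It is not the root, since the initial cell is always expanded. There are $O(H)$ blocks, so $\mu_v\ge c/H$. We split the event $0<p'<1$ in two.

First consider the part where $|\pi_v-p'|\ge\frac12\min(p',1-p')$. Condition on all shared variables except $\xi_v$, which has density $H$. Then $p'$ is monotone in $\xi_v$, with derivative $\mu_v(\pi_v-p')$. On this part, the density of $p'$ at $t$ is therefore at most $CH^2/(t(1-t))$. Multiplying by $\kappa$ and averaging gives the required bound.

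On the remaining part, $\pi_v(1-\pi_v)\ge p'(1-p')/4>0$. There are two cases.

- Suppose $\pi_v$ is $p$ or $\tilde p$. Then $\kappa\le1/(\pi_v(1-\pi_v))\le4/(p'(1-p'))$. Given $\xi$ and all $U$ variables, $p'$ increases with $p$ at rate at least $\mu_v/3$, so its density is at most $CH$.
- Otherwise $v$ is an $N$-block, and on this part $\pi_v$ equals $U_v$ plus a function of $p$. Given $\xi$, $p$ and the other $U$ variables, the density of $p'$ on this part is at most $CH$. Now multiply by $\kappa$ and average.

This proves (10).

*Step 3: the arbitrary part.* Since $h$ is pinned, we may take $F(t)=\mathbb E_t\,h^2$ in (10). By (2), this gives $\mathbb E\,h(Q)^2\lesssim\|h\|^2$.

For the weighted bound, let $\omega_j=\mathbb E[\kappa\,\mathbf 1\{|Q\setminus\{i\}|=j\}]$, which does not depend on $i$. For $1\le j\le d-2$, apply (10) to $F(t)=\binom{d-1}jt^j(1-t)^{d-1-j}$. This gives $\omega_j\lesssim\frac1j+\frac1{d-1-j}$. For $j=0$ and $j=d-1$, use $\omega_j\le\mathbb E\kappa$. In all cases,

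$$\omega_j\lesssim\frac1{j+1}+\frac1{d-j}.$$

Let $a_j$ be the average of $h^2$ over coalitions of size $j$, so $a_0=a_d=0$. Given the shared variables and its size, $Q\setminus\{i\}$ is uniform among subsets of $[d]\setminus\{i\}$ of that size. Summing (7) over $i$ gives

$$\mathbb E\big[h(Q)^2\|\Psi_\tau\|_2^2\big]\le e^2d\sum_{j=0}^{d-1}\omega_j(a_j+a_{j+1})\lesssim d\,\|h\|^2.$$

Finally, $L_\tau h$ is a signed sum of at most $4^k$ such values $h(Q)$. ∎

### A.3 The Oracle Inequality

**Proof of Theorem 4.1.** The costs were counted in Section 4. Given Steps 1 and 2, Lemma 3.2 shows that $\hat\phi$ has mean $\phi(f)$. For fixed $f$ the fits and weights are bounded, so $\hat\phi$ is unbiased.

By Markov's inequality, $\sum_\tau s_\tau\le\Sigma$ with probability at least $0.99$. Condition on a tree and placement with this property.

*Step 1: one fit.* Consider a fit of $\tau$ with parameter $t$. Put $\eta=c_1/\sqrt t$ and $a=\tilde y_\tau-y_\tau$. We use two events:

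(i) $\mathbb E_\tau|y|\le\bar{\mathbb E}|y|+\eta\|\beta(y)\|_1$ for all $y$ of degree at most $3k$;

(ii) $\bar{\mathbb E}'|a|\ge\frac12\mathbb E_\tau|a|$.

Let $n_t$ be the sample size. There are $m^{O(k)}$ characters, each bounded by one. Symmetrization, contraction and the bounded differences inequality (Boucheron et al., 2013) give, with probability $1-\delta$,

$$\sup_{\|\beta(y)\|_1\le1}\big(\mathbb E_\tau|y|-\bar{\mathbb E}|y|\big)\le C\sqrt{\log(m/\delta)/n_t}.$$

By the lower-tail bound for sums of nonnegative variables, (ii) fails with probability at most $\exp(-n_t(\mathbb E_\tau|a|)^2/(8\,\mathbb E_\tau a^2))$ when $a\neq0$. This is at most $e^{-cn_t}$ by Lemma A.1.

There are at most $2n$ fits. For large $C_1$, the event $\mathcal E$ that (i) and (ii) hold in all of them has probability at least $0.99$.

Call $\tau$ *light* in this round if $s_\tau\le t$. Suppose that $\tau$ is light and (i) holds, and let $\mathcal J$ be the support of $\beta(y_\tau)$. Comparing the objective at $\tilde y_\tau$ and at $y_\tau$ gives

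$$\bar{\mathbb E}|a|\le2\bar{\mathbb E}|\varepsilon_\tau|+2\eta\big(\|\beta(a)_{\mathcal J}\|_1-\|\beta(a)_{\mathcal J^c}\|_1\big).$$

By (i) and Cauchy–Schwarz,

$$\mathbb E_\tau|a|\le2\bar{\mathbb E}|\varepsilon_\tau|+3\eta\|\beta(a)_{\mathcal J}\|_1\le2\bar{\mathbb E}|\varepsilon_\tau|+3c_1\|\beta(a)\|_2.$$

For small $c_1$, Lemma A.1 bounds the last term by $\frac12\mathbb E_\tau|a|$. Hence $\mathbb E_\tau|a|\le4\bar{\mathbb E}|\varepsilon_\tau|$.

Given the fit, the mean of $\sigma_\tau^2$ is at most $2\mathbb E_\tau a^2+2\mathbb E_\tau\varepsilon_\tau^2$. Using Lemma A.1 again and averaging over the first sample, we find that for a light cell

$$\text{the conditional mean of }\mathbf 1_{\rm (i)}\,\sigma_\tau^2\text{ is at most }C\,\mathbb E_\tau\varepsilon_\tau^2. \tag{11}$$

For any cell, light or not, (ii) implies

$$\mathbb E_\tau|a|\le2\sigma_\tau+2\bar{\mathbb E}'|\varepsilon_\tau|. \tag{12}$$

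*Step 2: one round.* Since $\sum_\tau s_\tau\le\Sigma$, at most $|\mathcal A|/4$ cells are not light. Let $\sigma_*$ be the largest score of a removed cell. At least $|\mathcal A|/2$ cells score $\sigma_*$ or more, and at least $|\mathcal A|/4$ of these are light. Therefore

$$\sum_{\tau\text{ removed}}\sigma_\tau^2\le|\mathcal A|\,\sigma_*^2\le4\sum_{\tau\in\mathcal A\text{ light}}\sigma_\tau^2.$$

Combine this with (11) and (12), and sum over the $O(\log m)$ rounds. The retained fits satisfy

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_\tau(\mathbb E_\tau|\tilde y_\tau-y_\tau|)^2\ \Big|\ \text{tree and placement}\Big]\lesssim\sum_\tau\mathbb E_\tau\varepsilon_\tau^2. \tag{13}$$

*Step 3: the adjustment.* The final samples are independent across cells. Given the fits, the mean squared error is therefore at most

$$\frac Km\sum_\tau\mathbb E_\tau\big[(Y_\tau-\tilde y_\tau)^2\|\Psi_\tau\|_2^2\big]\lesssim\frac Km\sum_\tau\Big(\mathbb E_\tau\big[\varepsilon_\tau^2\|\Psi_\tau\|_2^2\big]+d\,(\mathbb E_\tau|\tilde y_\tau-y_\tau|)^2\Big),$$

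where we used Lemma A.1.

Now also average over the tree and placement, on the event $\mathcal E\cap\{\sum_\tau s_\tau\le\Sigma\}$. This event has probability at least $0.98$. By (13) and Lemmas 3.1 and 3.4, the average is

$$\lesssim\frac Km\cdot K\cdot d\,\Delta=\frac dm\big(\|r\|^2+K^2\|h\|^2\big).$$

Since $K\le2(1+s/m)$, Markov's inequality completes the proof. ∎

### A.4 Minimax Rates

**Proof of Theorem 5.1(a).** Put the $s'=\lfloor s/2\rfloor$ largest terms of $f_{\rm odd}$ into $g$. Each remaining coefficient is at most $(s')^{-1/q}$ in size, so their absolute sum $\Lambda$ is at most $(s')^{1-1/q}$.

Write the remainder as a multiple of $\chi_{\{1\}}$, which we add to $g$, plus $\sum_T\beta_T(\chi_T-\chi_{\{1\}})$. Each function $\chi_T-\chi_{\{1\}}$ is pinned and has squared norm $O(\log d)$.

Approximate this last sum by Maurey's method (Pisier, 1981). Draw $s-s'-1$ independent sets $T$ with probabilities $|\beta_T|/\Lambda$, and add to $g$ the average of $\Lambda\operatorname{sign}(\beta_T)(\chi_T-\chi_{\{1\}})$. This average is unbiased, with variance $O(\Lambda^2\log d/s)$ in the norm (2).

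For some draw, then, $g$ has at most $s$ terms, $r=f_{\rm odd}-g$ is pinned, and $\|r\|^2\lesssim s^{1-2/q}$. Apply Theorem 4.1 with $h=0$. ∎

Both lower bounds use one family of interactions. Write $k=2j+1$, and let $O$ be a set of $\lceil d/2\rceil$ players. Let $\nu$ be the least integer with $|O|\binom\nu j\ge2m$. Then $|O|\binom\nu j\le2(j+1)m$, and $\nu\le d/2$ because $m\le c\,d^{j+1}$.

Choose a *core* of $\nu$ players outside $O$. Let $\Theta$ be the set of triples $\theta=(i,I,I')$, where $i\in O$ and $I,I'$ are $j$-subsets of the core. Then

$$c\,m^2/d\le|\Theta|\le C\,m^2/d.$$

Each $\chi_\theta=\chi_{\{i\}}\chi_I\chi_{I'}$ is an odd character of order at most $k$. Given coalitions $S_1,\dots,S_m$, let $x_\theta\in\{\pm1\}^m$ list its values on them.

The next lemma is a quantitative form of the dimension count of Rao (1947), which Uribarri and Matakos (2026) use for exact Shapley values.

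**Lemma A.2** (Rank Bound). *For all coalitions $S_1,\dots,S_m$ and all $W\in\mathbb R^{d\times m}$,*

$$\sum_{\theta\in\Theta}\|Wx_\theta-\phi(\chi_\theta)\|_2^2\ge c\,m.$$

*Proof.* Index rows by $(i',I)$ and columns by $(i,I')$, with $i,i'\in O$. The matrix with entries

$$(Wx_{(i,I,I')})_{i'}=\sum_{t=1}^m\big[W_{i't}\,\chi_I(S_t)\big]\big[\chi_{\{i\}\cup I'}(S_t)\big]$$

has rank at most $m$.

By Theorem 2.1, the matrix with entries $\phi_{i'}(\chi_{(i,I,I')})$ is block diagonal. Each block is $-2\Gamma$, where

$$\Gamma_{I,I'}=\frac1{|I\triangle I'|+1}=\int_0^1\mathbb E_p[\chi_I\chi_{I'}]\,dp.$$

Apply (9) to $\sum_I\alpha_I\chi_I$ and keep the terms with $|J|=j$. This gives $\alpha^\top\Gamma\alpha\ge\|\alpha\|_2^2\int_0^1(4p(1-p))^j\,dp$.

The second matrix therefore has at least $2m$ singular values of size at least $c$. By the Eckart–Young theorem, its squared Frobenius distance from any matrix of rank at most $m$ is at least $c^2m$. ∎

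**Proof of Theorem 5.1(b).** Let $f=\lambda\sum_\theta\gamma_\theta\chi_\theta$, with independent standard Gaussians $\gamma_\theta$ and $\lambda=(10|\Theta|)^{-1/q}$. Since $q\le1$, we have $\sum_T|\beta_T|^q\le\lambda^q\sum_\theta|\gamma_\theta|^q$. By Markov's inequality, $f\in\mathcal B_q$ with probability at least $0.9$.

Fix the estimator's internal randomness, and condition on its queries and their answers. Each query is a function of earlier answers, so the posterior is the same as if the queries had been fixed in advance (compare Traub et al., 1988). Under this posterior, $\phi(f)$ is Gaussian, and its covariance has trace

$$\mathcal V=\lambda^2\min_W\sum_\theta\|Wx_\theta-\phi(\chi_\theta)\|_2^2\ge c\,\lambda^2m\ge c'\,\mathcal R.$$

Diagonalizing the covariance shows that, for any output $\hat\phi$,

$$\Pr\big(\|\phi(f)-\hat\phi\|_2^2\le\epsilon\mathcal V\big)\le e\,\mathbb E\exp\Big(-\frac{\|\phi(f)-\hat\phi\|_2^2}{\epsilon\mathcal V}\Big)\le\frac e{\sqrt{1+2/\epsilon}}.$$

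This is below $0.1$ for $\epsilon=1/400$. So with probability at least $0.8$, the game lies in $\mathcal B_q$ and the squared error exceeds $c'\mathcal R/400$. Averaging over the game gives the claim. ∎

**Proof of Corollary 5.2.** Fix a background point and a leaf. The coalitions that reach the leaf form either the empty family or a subcube defined by at most $k+1$ players. The indicator of a subcube has Fourier $\ell_1$ norm one. Summing over leaves and averaging over the background gives $f/L\in\mathcal B_1$.

Conversely, for $|T|\le k$, the term $\beta_T\chi_T$ is the game of one tree of depth $|T|$, with the all-ones input and the all-zeros background. Its leaf values have absolute sum at most $2^k|\beta_T|$. So $2^{-k}L$ times any odd game in $\mathcal B_1$ belongs to the class. Apply Theorem 5.1 with $q=1$. ∎

**Proof of Theorem 5.3.** Let $Z$ be an odd game with one independent standard Gaussian value for each complementary pair. Draw $\theta_1,\dots,\theta_{s-1}$ independently and uniformly from $\Theta$, and independent standard Gaussians $\gamma_l$. Put

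$$f=\lambda\sum_{l<s}\gamma_l\chi_{\theta_l}+Z,\qquad \lambda^2=\frac1{C_2\,m\log m},$$

with $C_2$ large. Taking $h=Z-Z(\emptyset)\chi_{\{1\}}$ and $g=f-h$ gives an admissible decomposition with $r=0$ and $\mathbb E\|h\|^2=O(\log d)$.

We may assume that the estimator is deterministic and queries coalitions from $m$ distinct pairs. Reveal all $\theta_l$ after its last query, which can only reduce the Bayes risk. The posterior is then Gaussian, and the trace $\mathcal V$ of the covariance of $\phi(f)$ is the error of the best linear rule. Hence

$$\mathcal V\ge\min_W\Big\{\lambda^2\sum_l\|Wx_{\theta_l}-\phi(\chi_{\theta_l})\|_2^2+\|W-W_0\|_F^2\Big\},$$

where $W_0$ holds the coefficients of the queried values $Z(S_t)$ in $\phi(Z)$.

Let $W^l$ be the minimizer when the $l$th summand is omitted, and put $\rho_l=\|W^lx_{\theta_l}-\phi(\chi_{\theta_l})\|_2^2$. By the Sherman–Morrison formula, restoring that summand divides its residual by a factor of at most $1+\lambda^2m\le2$. Thus

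$$\mathcal V\ge\frac{\lambda^2}4\sum_l\rho_l.$$

Comparing the objective at $W^l$ and at $W=0$ also shows that $\rho_l\le m^C$, with $C$ independent of $C_2$.

It remains to show that $\mathbb E\rho_l\ge c\,d/m$. Let $\mathbb P^0$ be the law obtained by running the estimator on $f-\lambda\gamma_l\chi_{\theta_l}$. Under $\mathbb P^0$, the pair $(\theta_l,\gamma_l)$ is independent of the queries and $W^l$. Lemma A.2 gives

$$\mathbb E^0\big[\rho_l\,\mathbf 1\{|\gamma_l|\le1\}\big]\ge\frac{c\,m}{|\Theta|}\ge\frac{c'd}m.$$

The likelihood ratio of the true law of the parameters and transcript, relative to $\mathbb P^0$, is

$$\exp\Big(\lambda\gamma_l\sum_{t=1}^m\chi_{\theta_l}(S_t)Z(S_t)-\tfrac12\lambda^2\gamma_l^2m\Big).$$

Under $\mathbb P^0$ and given the parameters, the sum is Gaussian with mean zero and variance $m$. This is because each $Z(S_t)$ is a fresh standard Gaussian whose multiplier $\pm1$ is determined beforehand.

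So the probability that $|\gamma_l|\le1$ and the ratio is below $1/2$ is at most $m^{-cC_2}$. For large $C_2$,

$$\mathbb E\rho_l\ge\frac12\Big(\frac{c'd}m-m^{C-cC_2}\Big)\ge\frac{c'd}{4m}.$$

The mean squared error is therefore at least $\mathbb E\mathcal V\ge c\,\lambda^2sd/m$, as claimed. ∎
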